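# Explicit Model Identification for Sparse Logistic Regression Needs Polynomially Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit model identification speeds up sparse learning by discarding inactive features during training. The ADSGD method of Bao, Gu and Huang has a cost proportional to the average size of its active set, so the gain depends on how early that set can shrink. We give unconditional lower bounds on this time for sparse logistic regression with $d$ features, of which at most $k$ are active. They hold when the data and the inverse screening margin are polynomially bounded. An algorithm that combines full passes with uniform sampling, as ADSGD does, must retain a constant fraction of the features for $\Omega(\sqrt k)$ epochs, for any fixed polynomial amount of memory. An algorithm that uses only passes and $d^{2-\epsilon}$ bits needs $\Omega(k)$ passes. The latter bound is tight: $O(k)$ passes and $O(kd^{1+\epsilon})$ bits suffice for every smooth convex loss, given unrestricted computation. In the same model the Lasso needs only $O(1)$ passes.

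## 1 Introduction

Many sparse learning models, including the Lasso and sparse logistic regression, are fitted to samples $a_1,\dots,a_n\in\mathbb R^d$ by solving

$$\min_{x\in\mathbb R^d}\ \mathcal P(x):=\mathcal F(x)+\lambda\|x\|_1,\qquad \mathcal F(x)=\frac1n\sum_{i=1}^n f_i(a_i^\top x).\tag{1}$$

Variance-reduced solvers [2, 3] alternate full passes with steps on random samples. Safe screening removes features that vanish at the optimum, at a speed governed by the convergence of the solver [4]. Bao, Gu and Huang [1] combine the two in ADSGD. They state an overall complexity of $O((n+T/\mu)s\log(1/\epsilon))$, where $T/\mu$ is the condition number and $s$ is the average size of the active set.

This raises the question of how far the bound can be improved. Ideally, a method would discard most features after polylogarithmically many epochs and leave the hard work to a small subproblem. For the Lasso this is possible with sketching [5, 6] and unrestricted computation. For the logistic loss, the sketches of [6] grow polynomially with the inverse accuracy and with a data-dependent parameter. The recent methods that exploit $\ell_1$ geometry [7, 8] also depend polynomially on the conditioning.

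Existing lower bounds do not settle the question. Oracle bounds [9, 10] restrict what is learned about a sample, whereas a solver for (1) sees the whole sample. Streaming bounds for linear prediction [11] concern dense predictors. Those for low-dimensional linear programming [12] give constantly many passes when $n$ is polynomial in the memory. The closest work is the hidden-pointer chasing of Assadi, Chen and Khanna [13]. It gives polynomial pass bounds for graph problems, but its minimum cut instances have exponentially large weights. Such weights would not exclude a rate that is logarithmic in the condition number.

In this paper we encode long pointer chains in polynomially bounded logistic problems with exactly sparse solutions. Table 1 compares the results.

**Table 1.** Identification on polynomially bounded instances with at most $k$ active features.

| Result | Loss | Access | Memory (bits) | Passes or epochs |
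|---|---|---|---|---|
| ADSGD [1] | smooth, $\mathcal F$ strongly convex | passes and samples | $\tilde O(d)$ | polynomial in $T/\mu$ |
| From [5, 6] (Remark 3) | squared | passes | $O(kd^{1+\epsilon})$ | $O(1)$ |
| Theorem 1 | logistic | passes | $d^{2-\epsilon}$ | $\Omega(k)$ |
| Theorem 2 | logistic | passes and samples | $d^C$, any fixed $C$ | $\Omega(\sqrt k)$ |
| Theorem 3 | smooth convex | passes | $O(kd^{1+\epsilon})$ | $O(k)$ |

**Contributions.**

- We show that the pass complexity of explicit model identification is $\Theta(k)$ for memory between $kd^{1+\epsilon}$ and $d^{2-\epsilon}$, when $k$ is at most a small power of $d$.
- We prove an $\Omega(\sqrt k)$ bound for a class of stochastic algorithms that contains ADSGD. To our knowledge, these are the first polynomial pass bounds for identification on polynomially bounded instances.
- Both bounds already apply to reducing the active set to $d/20$ features. They therefore limit the overall complexity of screening.

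## 2 Preliminary

### 2.1 Notations and Background

Features are indexed by $0,\dots,d-1$. The logistic loss is $f_i(t)=\log(1+e^t)$, with derivative $\sigma(t)$. Labels are absorbed into the signs of the samples. We write $\mathrm{TV}$ for total variation distance. All statements are for sufficiently large $d$.

For smooth convex losses, $\nabla\mathcal F(x^*)$ is the same at every minimizer $x^*$. The equicorrelation set and the margin are

$$\mathcal S^*=\{j:|\nabla_j\mathcal F(x^*)|=\lambda\},\qquad \Delta=\min_{j\notin\mathcal S^*}\big(\lambda-|\nabla_j\mathcal F(x^*)|\big).$$

Every minimizer is supported in $\mathcal S^*$.

### 2.2 Definitions and Assumptions

**Definition 1 (Bounded instance).** An instance is *$b$-bounded* if each $f_i$ is convex, each $f_i'$ is $d^b$-Lipschitz, and $n$, $|a_{ij}|$, $|f_i'(0)|$, $\lambda$, $1/\Delta$ and $\|x^*\|_\infty$ are at most $d^b$ for some minimizer $x^*$.

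**Definition 2 (Algorithms).** An *$M$-bit algorithm* keeps a state of $M$ bits. On reading a sample, it updates the state by an arbitrary randomized map that may depend on time. Its output $\hat{\mathcal S}$ is a function of the final state.

- A *pass* reads all samples in their given order.
- A *draw* reads an independent uniform sample, without its index.
- An *epoch* is one pass followed by $n$ draws.

The algorithm *screens* if $\mathcal S^*\subseteq\hat{\mathcal S}$ and $|\hat{\mathcal S}|\le d/20$.

ADSGD in finite precision fits this model with $O(d)$ words, since its full gradient and duality gap can be accumulated in passes.

**Definition 3 (Certificate).** Let $g_1,g_2,\dots$ be finitely many linear forms, and let $S\ni0$ be a set of features. Put $v=\mathbf 1_S$ and $G=\sum_{i:\,g_i(v)>0}\nabla g_i$. The forms *certify* $S$ with parameters $\Lambda\ge1$, $\kappa_j\ge1$ $(j\ne0)$ and $\Gamma$ if $|g_i(v)|\ge1$ for all $i$ and

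$$G_j=-\Lambda-\kappa_j\ \ (j\in S\setminus\{0\}),\qquad |G_j|\le\Lambda/2\ \ (j\notin S),\qquad \Gamma=\Lambda|S|+G^\top v.$$

## 3 Proposed Instances and Method

**From forms to samples.** Given forms, parameters and a scale $\beta$, take the samples $\beta\nabla g_i$ together with the following *anchors*:

- $2\beta\kappa_j(e_j-e_0)$ for each $j\ne0$;
- $N_0=\lceil\beta\Gamma/\sigma(-1)\rceil$ copies of $-e_0$;
- one sample $te_0$, where $t\in[0,1]$ solves $t\sigma(t)=N_0\sigma(-1)-\beta\Gamma$.

Set $\lambda=\beta\Lambda/n$. Lemma 1 will show that $\mathcal S^*=S$. In both instances below the parameters are nonrandom, so the anchors reveal nothing. The nonrandom samples are listed first, followed by layers $r,r-1,\dots,1$. Unused features, with $\kappa_j=1$, pad the dimension to $d$.

**Instance I: a path with hidden witnesses.** This instance combines pointer chasing [14, 13] with multi-party set disjointness [15]. Fix integers $c$ and $r\le D$, and put

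$$m=D^c,\qquad L_l=3D(r+1-l),\qquad \alpha=24rD,\qquad \Lambda=\alpha D/2.$$

Nodes are words in $[D]^c$. We call $u$ a child of $w$, written $w\to u$, if $u$ arises by deleting the first letter of $w$ and appending a letter. The features are $x_0$, $x_{l,u}$ and $z_{l,i}$, for $l\in[r]$, nodes $u$ and $i\in[m]$. Fix a node $u_0$ and write $x_{0,w}$ for $x_0\mathbf 1[w=u_0]$.

For each $l$, choose a uniform child $u_l$ of $u_{l-1}$ and a uniform witness $i_l\in[m]$. For each $h\in[L_l]$, draw an $m\times m$ table $X_{l,h}$ of independent Bernoulli$(D^{-5})$ entries, and *plant* it by setting $X_{l,h}(u_l,i_l)=1$. The forms are

$$\text{links:}\quad(\alpha L_l+2)\,x_{l-1,w}-\alpha L_l\sum_{u:\,w\to u}x_{l,u}-x_0\qquad\text{for all }l,w,$$

$$\text{tests:}\quad\alpha x_{l,u}+2\sum_{w:\,w\to u}x_{l-1,w}-x_0-\alpha_h\sum_iX_{l,h}(u,i)\,z_{l,i}\qquad\text{for all }l,h,u.$$

Here $\alpha_h=\alpha$ for $h\le D$ and $\alpha_h=\alpha+2$ otherwise. The tests of each table are listed consecutively.

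**Property 1.** *For fixed $c$, with probability $1-o(1)$ as $D\to\infty$, these forms certify $S=\{x_0\}\cup\{x_{l,u_l},z_{l,i_l}:l\in[r]\}$ with nonrandom parameters.*

*Proof.* Call the children of $u_{l-1}$ other than $u_l$ *wrong*. For given $l$ and $i$, there are at most $3D^3$ entries $X_{l,h}(u,i)$ with $u$ a child of $u_{l-1}$. Hence, except with probability $3r/D^2+rm(3D^{-2})^{D/8}=o(1)$, two things hold in every layer:

- the entries with $u$ wrong and $i=i_l$ all vanish;
- for each $i\ne i_l$, at most $D/8$ of these entries equal 1.

At $v$, the following forms of layer $l$ then equal 1: the link of $u_{l-1}$, all tests of wrong children, and the first $D$ tests of $u_l$. All other forms are at most $-1$. The number of positive tests is $A_l=(D-1)L_l+D$, and $2A_l+2\le2DL_1=\Lambda/2$.

For $u\ne u_l$, the contributions of layer $l$ to $G$ at $x_{l,u}$ are absent or cancel. Layer $l+1$ contributes between $0$ and $2A_{l+1}\le\Lambda/2$. At $x_{l,u_l}$ with $l<r$, the total is

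$$-\alpha L_l+\alpha D+(\alpha L_{l+1}+2)+2A_{l+1}=-4\Lambda+2+2A_{l+1}\le-3\Lambda.$$

For $l=r$ it is $-4\Lambda$. At $z_{l,i_l}$ it is $-\alpha D=-2\Lambda$. At any other witness its magnitude is at most $(\alpha+2)D/8\le\Lambda/2$. Thus $\kappa_j$ can be chosen from the type and layer of $j$ alone. Also $G^\top v=\sum_l(A_l+1)$ is nonrandom. ∎

**Remark 1.** One witness satisfies most tests of the correct child, while any witness meets very few tests of the wrong children. This gap lets the weights $L_l$ decrease linearly along the path, which keeps the instance polynomially bounded.

**Instance II: a chain among decoys.** In Instance I each step has many informative samples, so random draws find one quickly. The second instance has one such sample per step. It resembles the nearly orthogonal chains used in oracle lower bounds [16, 9].

Fix integers $r,m,Q,n_0$ and put $L=3r(Q+2)$. The features are $x_0$ and $x_{l,a,i}$, for $l\in[r]$, $a\in[L]$ and $i\in[m]$. Fix $u_0\in[m]^L$. For $u\in[m]^L$ define

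$$\phi_l(u)=\sum_ax_{l,a,u(a)}\quad(l\ge1),\qquad \phi_0(u)=x_0\,|\{a:u(a)=u_0(a)\}|.$$

Layer $l$ contains $n_0$ independent uniform pairs $(u,u')$. With $\gamma_l=3(r+1-l)$, each pair gives the form

$$\gamma_l\Big[\phi_{l-1}(u)-\Big(1-\frac1{3r}\Big)\phi_l(u')-(Q+1)x_0\Big].$$

Choose $u_1,\dots,u_r$ independently and uniformly. *Plant* layer $l$ by overwriting a uniform position $j_l$ with the *special* pair $w_l=(u_{l-1},u_l)$.

**Property 2.** *Except with probability $rn_0(L/m)^{Q+1}$, these forms certify $S=\{x_0\}\cup\{x_{l,a,u_l(a)}:l\in[r],a\in[L]\}$ with nonrandom parameters.*

*Proof.* By a union bound, with the stated probability the first word of every nonspecial pair in layer $l$ agrees with $u_{l-1}$ in at most $Q$ places. Its form is then at most $-\gamma_l$ at $v$. The special form equals $\gamma_l$. So $G$ vanishes outside $S$, and on the part of $S$ in layer $l$ it equals $-3+\gamma_l/(3r)$. Take $\Lambda=1$ and $\kappa_j=2-\gamma_l/(3r)$ in layer $l$. Finally, $G^\top v=\sum_l\gamma_l$. ∎

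**A matching method.** The upper bound reduces (1) to minimizing

$$\mathcal Q(x)=\sum_i|g_i(x)|+\lambda\|x\|_1,$$

where each $g_i$ is affine and is computed from one sample. Algorithm 1 eliminates members of a finite set $\mathcal C$ of sparse candidates. It uses multiplicative increments in the manner of Young [17], together with Indyk's Cauchy sketch [18].

> **Algorithm 1 (Level test).** Input: a level $y\ge0$ and parameters $H,q,\delta,\xi,J$. Set $\mathcal C_0=\mathcal C$, and write $\omega_t=\sum_{s\le t}H^s\mathbf 1_{\mathcal C_s}$.
>
> For $t=0,\dots,J-1$:
>
> 1. Make one pass. For each $g_i$, compute $p_i^\pm=\sum_c\omega_t(c)\max\{\pm g_i(c),0\}$. Change the sign of $g_i$ if necessary so that $p_i^-\le p_i^+$. With $0/0=0$, set
> $$\varrho_i=p_i^-/p_i^+,\qquad w_i=\min\{(2H\varrho_i)^{q-1},(1+3\delta)^{-1}\},\qquad \vartheta_i=1-(1+3\delta)w_i.$$
> 2. During this pass, accumulate $\sum_i\vartheta_ig_i$ and the affine functions $\sum_iZ_{hi}w_ig_i$, where the $Z_{hi}$ are fresh standard Cauchy variables.
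> 3. Put $E(c)=(1-\delta)^{-1}\operatorname{median}_h|\sum_iZ_{hi}w_ig_i(c)|$ and
> $$\mathcal C_{t+1}=\Big\{c\in\mathcal C_t:\sum_i\vartheta_ig_i(c)+E(c)+\lambda\|c\|_1\le y+\xi\Big\}.$$
>
> Output the $\omega_J$-weighted mean $\bar x$ of the candidates.

Only the accumulated affine functions are stored. They determine the sets $\mathcal C_t$ and the output.

## 4 Theoretical Analysis

We first collect four lemmas. We then prove the two lower bounds, the upper bound, and the consequence for overall complexity.

### 4.1 Useful Lemmas

**Lemma 1.** *Suppose that forms certify $S$, and that their number, coefficients and parameters are at most $d^{O(1)}$ in magnitude. Let $\beta=\beta_0\log d$ for a sufficiently large constant $\beta_0$. Then the logistic instance of Section 3 has $\mathcal S^*=S$, $\Delta\ge\lambda/4$, and a minimizer with $\|x^*\|_\infty\le2$.*

*Proof.* Put $\Phi=n\mathcal F$, $A=\max_i\|a_i\|$ and $\varepsilon=nAe^{-\beta}$. Choose $\beta_0$ so that $20dnA^2\varepsilon\le1/8$.

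At $v$, the form samples and the anchors of features outside $S$ have arguments of magnitude at least $\beta$. Rounding their values of $\sigma$ to 0 or 1 changes $\nabla\Phi(v)$ by at most $\varepsilon$. The anchor of $j\in S\setminus\{0\}$ contributes $\beta\kappa_j(e_j-e_0)$. The multiples of $e_0$ contribute $-\beta\Gamma e_0$.

Definition 3 gives $G_0-\sum_{j\in S\setminus\{0\}}\kappa_j=\Gamma-\Lambda$. Hence the rounded gradient equals $-\beta\Lambda$ on all of $S$, and has magnitude at most $\beta\Lambda/2$ elsewhere.

Consider the ball of radius $1/A$ around $v$ in $\mathbb R^S$. On it, the anchors of features in $S\setminus\{0\}$ and the sample $-e_0$ have arguments in $[-2,2]$, where $\sigma'\ge1/10$. So for $y\in\mathbb R^S$,

$$y^\top\nabla^2\Phi\,y\ge\frac1{10}\Big(y_0^2+\sum_{j\in S}(y_j-y_0)^2\Big)\ge\frac{\|y\|^2}{20d}.$$

The minimizer $x^*$ of $\Phi(x)+\beta\Lambda\sum_{j\in S}x_j$ on this ball is therefore within $20d\varepsilon$ of $v$. It is interior and positive on $S$, so $\nabla_j\Phi(x^*)=-\beta\Lambda$ for $j\in S$. Since $\nabla\Phi$ is $nA^2$-Lipschitz, for $j\notin S$ we have

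$$|\nabla_j\Phi(x^*)|\le\beta\Lambda/2+1/4\le3\beta\Lambda/4.$$

These are the optimality conditions for (1), with the claimed margin. ∎

**Remark 2.** Adding $\frac\mu2\|x\|^2$ to $\mathcal F$ with $\mu=e^{-\beta}/n$ changes $\nabla\Phi(v)$ by at most $\sqrt d\,e^{-\beta}$, and the same proof applies. Both lower bounds therefore hold in the strongly convex setting of [1], with $T/\mu=d^{O(1)}$.

**Lemma 2.** *If $Z_1,\dots,Z_N$ are independent and $\tau$ takes at most $2^B$ values, then*

$$\frac1N\sum_j\mathrm{TV}\big(\mathrm{law}(Z_j,\tau),\ \mathrm{law}(Z_j)\otimes\mathrm{law}(\tau)\big)\le\sqrt{B/N}.$$

*Proof.* Independence gives $\sum_jI(Z_j;\tau)\le B$. Apply the inequalities of Pinsker and Cauchy–Schwarz. ∎

The next lemma compares experiments with different numbers of planted layers. Let $\mathbb P_0,\dots,\mathbb P_r$ be laws of a discrete variable $\pi$ and of growing transcripts $\tau_0=\emptyset,\tau_1,\dots,\tau_J$. Suppose there are $F$ *factors* $\nu$, each assigned to a layer $l(\nu)\in[r]$, such that

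$$\mathbb P_f(\pi,\tau_t)=q_t\prod_{l(\nu)\le f}q^1_{\nu,t}\prod_{l(\nu)>f}q^0_{\nu,t}.\tag{2}$$

Here the $q$'s are nonnegative functions of $(\pi,\tau_t)$ that do not depend on $f$, and $q^0_{\nu,0}=q^1_{\nu,0}=1$. Put $\rho_{\nu,t}=q^1_{\nu,t}/q^0_{\nu,t}$, with value $\infty$ if the denominator vanishes.

**Lemma 3.** *Let $0=f_0\le\dots\le f_J\le r$ be fixed integers, called the frontier. Suppose that whenever $t\ge1$ and $l(\nu)>f_t$, either $\rho_{\nu,t}=\rho_{\nu,t-1}$ identically or $\mathbb E_{f_t}|\rho_{\nu,t}-1|\le\eta^2$. Then every event $\mathcal E$ satisfies*

$$\mathbb P_r(\mathcal E)\le\mathbb P_{f_J}(\mathcal E)+4JF\eta.$$

*Proof.* Let $\mathcal G_t$ be the event that $|\rho_{\nu,s}-1|\le\eta$ for all $s\le t$ and all $\nu$ with $l(\nu)>f_s$. Let $f\ge f_t$. By (2), on $\mathcal G_t$ each of $\mathbb P_r(\pi,\tau_t)$ and $\mathbb P_f(\pi,\tau_t)$ is at least $1-F\eta$ times the other. Using this twice, with Markov's inequality in between, gives

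$$\mathbb P_r(\mathcal G_t)\ge\mathbb P_{f_t}(\mathcal G_t)-F\eta\ge\mathbb P_{f_t}(\mathcal G_{t-1})-2F\eta\ge\mathbb P_r(\mathcal G_{t-1})-3F\eta.$$

So $\mathbb P_r(\mathcal G_J)\ge1-3JF\eta$. Finally, $\mathbb P_r(\mathcal E\cap\mathcal G_J)\le\mathbb P_{f_J}(\mathcal E)+F\eta$. ∎

**Lemma 4 (See [18]).** *Let $z$ be a fixed vector and let $0<\delta,\gamma\le1/3$. Let $Z$ have $O(\delta^{-2}\log(1/\gamma))$ rows of independent standard Cauchy entries. With probability at least $1-\gamma$, the median of the numbers $|(Zz)_h|$ lies in $[(1-\delta)\|z\|_1,(1+\delta)\|z\|_1]$.*

### 4.2 Passes in a Fixed Order

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for $3\le k\le d^{c_\epsilon}$, there is a random logistic instance with $n\le d^{1+\epsilon}$ and the following properties.*

1. *With probability $1-o(1)$ it is $2$-bounded, $|\mathcal S^*|\le k$ and $\Delta\ge\lambda/4$.*
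2. *Every $d^{2-\epsilon}$-bit algorithm making at most $c_\epsilon k$ passes screens with probability at most $1/3$.*

*Proof.* Put $c=\lceil36/\epsilon\rceil$, $c_\epsilon=1/(8c)$ and $r=\lfloor(k-1)/2\rfloor$. Use Instance I with the largest $D$ for which $2rD^c+1\le d$. Then $D\ge r$, $D\to\infty$ and $d\le2.5rm$. There are $O(D^2d)$ samples, with entries of size $O(D^4\log d)$. Part 1 follows from Property 1 and Lemma 1.

Let the algorithm have $M\le d^{2-\epsilon}$ bits and make $p\le c_\epsilon k$ passes, so that $cp\le r/2$. Put $\pi=(u_l,i_l)_{l\le r}$. Let $\mathbb P_f$ be the experiment in which only the tables of layers $l\le f$ are planted. The transcript records the state after the nonrandom samples and after each table, in every pass.

Take one factor per table, so $F\le3D^3$ and the transcript has at most $2D^4M$ bits. For $\nu=(l,h)$, let $\psi_\nu(X)$ be the product of the probabilities of the recorded transitions across that table when its content is $X$. The tables are independent given $\pi$. Hence (2) holds with

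$$q^0_\nu=\mathbb E\,\psi_\nu(X),\qquad q^1_\nu=\mathbb E[\psi_\nu(X)\mid X(u_l,i_l)=1],$$

where $X$ is an unplanted table. For $l>f$, Bayes' rule gives

$$\rho_{\nu,t}=D^5\,\mathbb P_f\big(X_\nu(u,i)=1\mid\tau_t\big)\Big|_{(u,i)=(u_l,i_l)}.$$

If $l\ge f+c$, then $u_l$ consists of letters chosen after layer $f$. So under $\mathbb P_f$ the position $(u_l,i_l)$ is uniform and independent of the tables and the transcript. Apply Lemma 2 to the $m^2$ entries of $X_\nu$, and use $M\le9m^2D^{2-\epsilon c}\le9m^2D^{-34}$. This gives

$$\mathbb E_f|\rho_{\nu,t}-1|\le D^5\sqrt{2D^4M}/m\le9D^{-10}.\tag{3}$$

Divide pass $j$ into two steps. The first ends after layer $cj+1$ and has frontier $c(j-1)$. Every factor that changes in this step satisfies (3). The second step completes the pass and has frontier $cj$. No factor beyond the frontier changes in it. Lemma 3 therefore applies with $J\le D$ and $\eta=3D^{-5}$, and its error is at most $36/D$.

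Under $\mathbb P_{cp}$, the witnesses of at least $r/2$ layers are uniform and independent of $\hat{\mathcal S}$. If $|\hat{\mathcal S}|\le d/20$, then in one of these layers $\hat{\mathcal S}$ contains at most $m/4$ witness features. Thus

$$\mathbb P_{cp}\big(S\subseteq\hat{\mathcal S},\ |\hat{\mathcal S}|\le d/20\big)\le1/4.$$

Under $\mathbb P_r$, the algorithm therefore screens with probability at most $1/4+o(1)$. ∎

### 4.3 Passes Combined with Random Samples

Random draws interleave the layers, which destroys the factorization (2). We restore it by showing that a small random part of the data can be withheld from the draws. That part then hides the special samples during the passes. Related models with random draws alone are studied in [19, 20].

Consider a time window of length $\theta\le1$ in which each sample of a collection $Y$ arrives as an independent Poisson process of rate 1. For a given initial state, let $K_Y$ be the law of the final $M$-bit state. Let $K_Y^w$ be this law when one extra sample $w$ arrives at a uniform time.

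**Lemma 5.** *Let $y$ be uniform in a subcollection of $Y$ with at least $n_0/2$ members, and put $\varepsilon_0=3\sqrt{2M/n_0}$. Then*

$$\mathbb E\,\mathrm{TV}(K_Y,K_{Y-y})\le\varepsilon_0,\qquad \mathbb E\,\mathrm{TV}(K^w_Y,K^w_{Y-y})\le\varepsilon_0,\qquad \mathbb E\,\mathrm{TV}(K_Y,K^y_{Y-y})\le\varepsilon_0/\theta.$$

*Proof.* Apply Lemma 2 to the independent arrival counts and the final state. The count of $y$ is zero with probability at least $1/3$, and conditioning on this deletes $y$. The count is one with probability at least $\theta/3$, and conditioning on this gives $K^y_{Y-y}$. ∎

**Theorem 2.** *For each $C\ge1$ there are $b,k_0,c_C>0$ such that, for $k_0\le k\le\sqrt d$, there is a random logistic instance with the following properties.*

1. *With probability $1-o(1)$ it is $b$-bounded, $|\mathcal S^*|\le k$ and $\Delta\ge\lambda/4$.*
2. *Every $d^C$-bit algorithm using at most $c_C\sqrt k$ epochs screens with probability at most $1/3$.*

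*Proof.* Put $M=2\lceil d^C\rceil$, $N=d^{22}M$ and $n_0=d^{22}N^2M$, so that $N\varepsilon_0\le5d^{-11}$. Choose a constant $Q$ with $n_0\le d^{Q/5-1}$. Use Instance II with the largest $r$ for which $3(Q+2)r^2+1\le k$, and with $m=\lfloor(d-1)/(rL)\rfloor$. Then $r=\Theta(\sqrt k)$, $r\le d^{1/4}$ and $L/m\le d^{-1/5}$. Part 1 follows from Property 2 and Lemma 1. For part 2, consider $p\le r/200$ epochs.

*Step 1: the frontier.* Replace the draws of each epoch by Poisson arrivals over a period of length 2, of which the algorithm uses the first $n$. The required counter fits in $M$ bits, and the probability of too few arrivals is $o(1)$. Cut each period into $d$ windows of length $\theta=2/d$.

Start with $f=0$. Increase $f$ by one at each pass, and at each window in which the special sample of layer $f+1$ arrives. The final value has expectation at most $3p$, so it exceeds $r/2$ with probability at most $0.03$. Some window contains two special arrivals with probability at most $pd(r\theta)^2=o(1)$.

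Condition on the numbers of arrivals of each special sample in each window, and assume that neither exception occurs. These numbers are independent of the data, and they fix the frontier.

*Step 2: withholding samples.* In each layer, let $R_l$ consist of $j_l$ and $N-1$ other uniformly chosen positions. Modify the process by suppressing the arrivals of the nonspecial samples in $R=\bigcup_lR_l$. Passes are unchanged.

In the original process, the suppressed positions are uniform given the data, the special positions and the current state. Delete them one at a time and apply Lemma 5. The transition law of a window changes by at most $rN\varepsilon_0$ in expectation. Coupling the two processes until they first differ gives a total error of at most $pd\cdot rN\varepsilon_0=o(1)$. It thus suffices to analyze the modified process.

*Step 3: factorization.* Let $Y$ be the collection of samples outside $R$. Let $\pi$ consist of $R$, $Y$ and $(u_l,j_l)_{l\le r}$. Given $R$, each $j_l$ is uniform in $R_l$. In experiment $\mathbb P_f$, plant only the layers $l\le f$ and omit the special arrivals of the other layers.

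Record the state after each window, and in each pass after the nonrandom samples and after each layer. This takes at most $d^2M$ bits. Given $\pi$, the contents $X_l$ of the sets $R_l$ are independent, and they affect only the pass transitions of their own layers. So (2) holds with two kinds of factors.

- *Layer $l$.* Let $\psi_l(X_l)$ be the product of its pass transition probabilities. Take $q^0=\mathbb E\psi_l(X_l)$ and $q^1=\mathbb E[\psi_l(X_l)\mid X_l(j_l)=w_l]$, where $X_l$ is uniform.
- *A window containing the special sample of layer $l$.* Take for $q^0$ and $q^1$ the probabilities of its recorded transition under $K_Y$ and $K_Y^{w_l}$. Both equal 1 before the window occurs.

*Step 4: the ratios.* Let $l\ge f+2$. Under $\mathbb P_f$ and given $(R,Y)$, the pair $(j_l,w_l)$ is uniform and independent of $X_l$ and the transcript. The ratio of the layer factor is the posterior probability of $X_l(j)=w$ divided by its prior probability, evaluated at $(j_l,w_l)$. Lemma 2 gives

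$$\mathbb E_f|\rho-1|\le2\sqrt{d^2M/N}=2d^{-10}.$$

For a window factor, $\mathbb E_f|\rho-1|\le2\,\mathbb E_f\mathrm{TV}(K^w_Y,K_Y)$, where $w$ is a fresh uniform sample of layer $l$. The initial state may depend on all of $Y$. To handle this, remove $N$ uniformly chosen layer-$l$ samples from $Y$, leaving $Y'$. Let $y$ be a uniform one of the removed samples. Then

$$\begin{aligned}\mathbb E\,\mathrm{TV}(K^w_Y,K_Y)&\le2N\varepsilon_0+\mathbb E\,\mathrm{TV}(K^w_{Y'},K_{Y'})\\&\le2N\varepsilon_0+\sqrt{M/N}+\mathbb E\,\mathrm{TV}(K^y_{Y'},K_{Y'})\\&\le2N\varepsilon_0+\sqrt{M/N}+(1+1/\theta)\varepsilon_0\le16d^{-11}.\end{aligned}$$

The first line applies Lemma 5 repeatedly. The second applies Lemma 2 to the initial state and the removed samples, which are independent and uniform given $Y'$ and their positions. The third applies Lemma 5 to $Y'+y$, in which $y$ is a uniform member of layer $l$.

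*Step 5: conclusion.* Each window is one step of Lemma 3, with the frontier taken after its update. If the factor of the window lies beyond this frontier, its layer is at least $f+2$, so Step 4 applies. A pass that starts with frontier $f$ consists of two steps. The first ends after layer $f+2$ and keeps frontier $f$. The second completes the pass and has frontier $f+1$. Thus Lemma 3 applies with $J,F\le d^2$ and $\eta=2d^{-5}$, and its error is at most $8/d$.

Under $\mathbb P_{f_J}$, at least $rL/2$ symbols $u_l(a)$ are uniform and independent of the output. A set of at most $d/20$ features covers at most $m/4$ values of one of them. Altogether, the algorithm screens with probability at most $1/4+0.03+o(1)$. ∎

### 4.4 Explicit Model Identification in $O(k)$ Passes

**Lemma 6.** *Fix $\epsilon\in(0,1)$ and let $k\le d$. Suppose that $|\mathcal C|\le d^{O(k)}$ and $\mathcal Q\le V$ on $\mathcal C$. Suppose also that $V$, $1/\xi$, the number and coefficients of the $g_i$, and the entries of the candidates are at most $d^{O(1)}$ in magnitude. Then Algorithm 1 can be run with $O(k)$ passes and $O(kd^{1+\epsilon/2})$ bits. If some $c^*\in\mathcal C$ has $\mathcal Q(c^*)\le y$, then $\mathcal Q(\bar x)\le y+5\xi$ with probability at least $1-d^{-3}$.*

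*Proof.* Set $\delta=d^{-\epsilon/8}$ and $H=d^{\epsilon/(64q)}$. Choose the constant $q\ge2$ so large that

$$\chi:=\big(6\delta(2H)^{2q}\big)^{q-1}\le\xi/V.$$

Put $J=\lceil\log(|\mathcal C|V/\xi)/\log H\rceil=O(k)$. Use Lemma 4 with $\gamma=d^{-O(1)}$ so small that $H\sqrt\gamma\,V\le\xi$ and $J\sqrt\gamma\le d^{-4}$.

With probability at least $1-d^{-4}$, all Cauchy variables are polynomially bounded. Rounding each summand to $O(\log d)$ bits then changes the score in step 3 by at most $\xi$. The total memory is $O(Jd\delta^{-2}\log^2d)$ bits.

Call a candidate $c$ *accurate* in a pass if

$$\sum_iw_i|g_i(c)|\le E(c)\le(1+3\delta)\sum_iw_i|g_i(c)|.$$

By Lemma 4 and Markov's inequality, except with probability $2J\sqrt\gamma$, in every pass $c^*$ is accurate and at most $\sqrt\gamma|\mathcal C_t|$ members of $\mathcal C_t$ are inaccurate. Since $\vartheta_i\ge0$ and $\vartheta_i+(1+3\delta)w_i=1$, the candidate $c^*$ is never removed. Hence the total weight satisfies $|\omega_J|\ge H^J$.

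Put $\varphi(p^+,p^-)=2\|(p^+,p^-)\|_q-p^+-p^-$, and define the potential

$$\Psi(\omega)=\sum_i\varphi(p_i^+,p_i^-)+\lambda\sum_c\omega(c)\|c\|_1,$$

where the $p_i^\pm$ are computed from $\omega$. We have $|p^+-p^-|\le\varphi\le p^++p^-$. Therefore $\Psi(\omega_0)\le|\mathcal C|V$ and $\Psi(\omega_J)\ge|\omega_J|\mathcal Q(\bar x)$.

Fix a pass and a function $g_i$ with $p_i^+>0$, and drop the index $i$. Since $\omega_t\le\omega_{t+1}\le2H\omega_t$, the ratio $\varrho'=p^-/p^+$ stays in $[\varrho/(2H),2H\varrho]$ along the segment from $\omega_t$ to $\omega_{t+1}$. There,

$$\partial_+\varphi=2(1+\varrho'^{\,q})^{-(q-1)/q}-1,\qquad \partial_-\varphi=2(1+\varrho'^{\,-q})^{-(q-1)/q}-1.$$

Let $a=(\varrho/(2H))^q\le1$. Both $\varrho'^{\,q}$ and $\varrho'^{\,-q}$ are at least $a$, and $(1+a)^{-1/2}\le1-a/4$. So both derivatives are at most $1-a/2$. In addition, $\partial_-\varphi\le2(2H\varrho)^{q-1}-1$.

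If $\varrho\ge6\delta(2H)^{2q-1}$, then $3\delta w\le a/2$. Otherwise $3\delta w\le\chi$. In both cases,

$$w+\vartheta+\chi=1-3\delta w+\chi\ge1-a/2\ge\partial_+\varphi.$$

If $w=(2H\varrho)^{q-1}$, then $w-\vartheta\ge2w-1\ge\partial_-\varphi$. Otherwise $\vartheta=0$, and the last display gives $w-\vartheta+\chi\ge\partial_-\varphi$. Integrating along the segment yields

$$\Psi(\omega_{t+1})-\Psi(\omega_t)\le H^{t+1}\sum_{c\in\mathcal C_{t+1}}\Big[\sum_i\big(\vartheta_ig_i(c)+w_i|g_i(c)|\big)+\lambda\|c\|_1+\chi V\Big].$$

The bracket is at most $y+3\xi$ for accurate survivors, and at most $V+\xi$ for all candidates. So the increase is at most $H^{t+1}|\mathcal C_{t+1}|(y+3\xi)+\xi H^t|\mathcal C_t|$. Summing over $t$ gives

$$\Psi(\omega_J)\le|\mathcal C|V+|\omega_J|(y+4\xi).$$

Dividing by $|\omega_J|\ge|\mathcal C|V/\xi$ completes the proof. ∎

**Theorem 3.** *Fix $b\ge1$ and $\epsilon\in(0,1)$. Given $k$, there is an $O(kd^{1+\epsilon})$-bit algorithm that makes $O(k)$ passes and, on every $b$-bounded instance with $|\mathcal S^*|\le k$, outputs $\mathcal S^*$ with probability at least $1-1/d$.*

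*Proof.* Put $U=d^b$ and $\xi=1/(600dU^5)$. On the box $[-U,U]^d$, the arguments $a_i^\top x$ lie in $[-dU^2,dU^2]$. Interpolate each $f_i$ on this interval to accuracy $\xi$, using $d^{O(1)}$ knots. Up to a constant, a convex piecewise linear function on an interval is a nonnegative combination of distances to its knots and endpoints. Hence, on the box, $\mathcal P$ is within $\xi$ of a constant plus a function $\mathcal Q$ of the required form, with $0\le\mathcal Q\le V=d^{O(1)}$.

Let $\mathcal C$ be the $k$-sparse points of a grid in the box. A mesh of $d^{-O(1)}$ ensures that one of them is $\xi$-optimal for $\mathcal P$, and $|\mathcal C|\le d^{O(k)}$. Let $c^*$ minimize $\mathcal Q$ on $\mathcal C$.

Maintain an interval $[y_-,y_+]$ with $y_-\le\mathcal Q(c^*)$, and a point $x$ with $\mathcal Q(x)\le y_+$. Start from $[0,V]$ and $x=0$. In each round, put $K=\lceil d^{\epsilon/2}\rceil$ and run Algorithm 1 in parallel at the levels $y_j=y_-+j(y_+-y_-)/K$, for $1\le j<K$. Evaluate the outputs to accuracy $\xi$ in one more pass.

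Call level $j$ successful if its computed value is at most $y_j+6\xi$. Count level $K$ as successful, with the old point. For the least successful $j$, keep its point and move to the interval $[y_{j-1},y_j+7\xi]$. By Lemma 6 the invariant is preserved. After $O(1)$ rounds the length is at most $15\xi$, so $\mathcal P(x)-\mathcal P(x^*)\le18\xi$. The total failure probability is at most $1/d$.

Since $\mathcal F$ is convex and $dU^3$-smooth,

$$\|\nabla\mathcal F(x)-\nabla\mathcal F(x^*)\|^2\le2dU^3\big(\mathcal P(x)-\mathcal P(x^*)\big)<(4U)^{-2}.$$

A final pass computes each entry of $\nabla\mathcal F(x)$ to accuracy $1/(4U)$. As $\Delta\ge1/U$, the entries of magnitude above $\lambda-1/(2U)$ are exactly those in $\mathcal S^*$. ∎

**Remark 3.** The Lasso is easier, by a direct combination of [5] and [6]. With constant probability, a Gaussian sketch with $O(\delta^{-2}k\log d)$ rows gives a quadratic form between $\nabla^2\mathcal F$ and $(1+\delta)\nabla^2\mathcal F$ on all $2k$-sparse vectors [6, Theorem 7]. Use it as the Hessian in a proximal Newton step restricted to $k$-sparse vectors. Comparing the step with $x^*$ gives

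$$\mathcal P(x_{t+1})-\mathcal P(x^*)\le\tfrac\delta2\|x_t-x^*\|^2_{\nabla^2\mathcal F}\le\delta\big(\mathcal P(x_t)-\mathcal P(x^*)\big).$$

With $\delta=d^{-\epsilon/3}$, constantly many passes suffice.

### 4.5 Overall Complexity

**Corollary 1.** *Consider a method that maintains a shrinking active set containing $\mathcal S^*$, and charge it the current size of that set for each sample read.*

1. *If it uses passes, draws and $d^C$ bits, then on the instance of Theorem 2 it pays $\Omega(nd\sqrt k)$ before identification, with probability at least $2/3$.*
2. *If it uses only passes and $d^{2-\epsilon}$ bits, then on the instance of Theorem 1 it pays $\Omega(ndk)$ before identification, with probability at least $2/3$.*

*Both statements are for $k$ above a constant and in the range of the respective theorem.*

*Proof.* Stop the method after $pn$ reads and output its active set. Any interleaving of passes and draws with this many reads fits into $O(p)$ epochs, by ignoring unneeded reads. The $O(\log d)$ bits of counters fit in the state used in the proof of Theorem 2. Take $p$ to be a small multiple of $\sqrt k$ or of $k$. By Theorem 2 or Theorem 1, with probability at least $2/3$ the active set still has more than $d/20$ features. Each of the $pn$ reads then cost more than $d/20$. ∎

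**Remark 4.** Take $k$ to be a small power of $d$. Then no such method achieves the cost $n(d+k^{O(1)})\operatorname{polylog}(ndT/(\mu\Delta))$. In particular, the factor $n+T/\mu$ of [1] cannot be replaced by $n$ times a polylogarithm. If a draw is charged for only one of $q$ coordinate blocks, as in [1], the first bound is divided by $q$.

## 5 Conclusion

We showed that polynomially bounded sparse logistic problems can force a constant fraction of the features to remain in the active set for polynomially many epochs, even when the margin is a constant fraction of $\lambda$. For passes in a fixed order and memory between $kd^{1+\epsilon}$ and $d^{2-\epsilon}$, the complexity is $\Theta(k)$.

Three limitations remain. With uniform sampling, our bounds leave a gap between $\sqrt k$ and $k$. Theorem 2 takes $n$ larger than the memory, so it does not cover methods that store a number per sample, nor those that choose sample indices adaptively. Finally, Algorithm 1 takes time $d^{O(k)}$, so it establishes the optimal number of passes but is not a practical solver.
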